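# How Erratic Can a Flat Surrogate Be? Resolution Limits for Deep ReLU Networks without Width or Norm Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate sharpness measures how far a model's prediction moves when its parameters move by at most $\rho$. It was introduced to keep the surrogates of offline optimization from behaving erratically. We determine how erratic a flat surrogate can still be, for ReLU networks on $[0,1]^d$ with $L\ge2$ hidden layers, arbitrary widths and arbitrary weights. If predictions are averaged over a distribution with bounded density and $d\ge4$, every continuous target can be approximated at nearly minimal sharpness. Sharpness at individual designs, in contrast, forces a finite resolution. On most cells of a grid with about $\rho^{-2(L+1)/3}$ cells per axis, the flat predictions of any network either follow an affine function or lie near one of $L-1$ fixed numbers. Both the exponent and the number $L-1$ are optimal. This gives a phase transition in memorization: as the sample size passes $\rho^{-2d(L+1)/3}$, the fraction of random $q$-valued labels that can be fitted flatly changes from $1$ to $\min\{1,(L-1)/q\}$. We also show that the largest possible number of peaks of an everywhere-flat surrogate along a line is $\Theta(\rho^{-2(L+1)})$.

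## 1 Introduction

An offline optimizer fits a surrogate to past experiments and then searches the surrogate for a good design. Each spurious oscillation of the surrogate can mislead this search. Dao et al. [1] proposed to suppress such behavior by constraining the *surrogate sharpness*, the largest change in the mean prediction under a small parameter perturbation. Their analysis bounds the sharpness on unseen data in terms of the sharpness on the offline data.

Sharpness, however, concerns variation in the parameters, while the search encounters variation in the design. It is therefore natural to ask how much a surrogate can vary in the design if it hardly varies in the parameters. For deep networks, it is unclear that there is any limit. A change of input can be imitated by a change in the first layer, but the cost grows with the weights of that layer, and the sharpness constraint contains no weight penalty.

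We answer this question for ReLU networks of every fixed depth $L\ge 2$, with no restriction on widths or weights. Our contributions are as follows.

**1.** We show that the sharpness of the mean prediction places essentially no restriction on the function. This leads us to evaluate the same quantity at individual designs (Section 3).

**2.** We prove a structure theorem for all ReLU networks. On most of the design space, flat predictions either have resolution about $\rho^{-2(L+1)/3}$ or are confined near $L-1$ values. Two constructions show that neither quantity can be improved (Section 4).

**3.** We deduce the exact threshold exponent for flat memorization and the exact fraction of labels that can be fitted beyond it. We also obtain the metric entropy of everywhere-flat networks up to logarithmic factors (Sections 5.1 and 5.2).

**4.** We determine, up to a constant factor, how many peaks a flat surrogate can have along a line. The upper bound does not depend on the dimension (Section 5.3).

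## 2 Problem Definition and Related Works

Section 2.1 fixes the model and notation, and Section 2.2 reviews the closest results.

### 2.1 Problem Definition

The design space is $\mathcal X=[0,1]^d$. With $\sigma(t)=\max\{t,0\}$, a network with $L$ hidden layers computes

$$
v_0=x,\qquad v_\ell=\sigma(W_\ell v_{\ell-1}+b_\ell)\quad(1\le \ell\le L),\qquad g(x;\omega)=W_{L+1}v_L+b_{L+1}.
$$

The vector $\omega$ collects all weights and biases, and $\|\cdot\|$ is the Euclidean norm. We write $g(x)$ when $\omega$ is fixed. For a distribution $\nu$ on $\mathcal X$, the surrogate sharpness of [1] is

$$
\mathcal R_\nu(\omega)\triangleq\max_{\|\delta\|\le\rho}\Big|\mathbb E_{x\sim\nu}\big[g(x;\omega+\delta)-g(x;\omega)\big]\Big|. \tag{1}
$$

Perturbing the output bias shows that $\mathcal R_\nu\ge\rho$.

The *$N$-grid* divides $\mathcal X$ into $N^d$ cubic *cells* of side $1/N$. For $\theta\in(0,1/2)$, the *$\theta$-core* of a cell is the concentric cube of side $(1-2\theta)/N$. Together, the cores have volume at least $1-2d\theta$.

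Throughout, $L\ge2$ and $0<\rho\le1/2$. A *network* always has $L$ hidden layers of arbitrary finite widths, with arbitrary real parameters.

### 2.2 Related Works

The connection between flatness and regularity is best understood for one hidden layer. There, the top eigenvalue of the loss Hessian controls a weighted variation norm of the function [2, 3], which leads to statistical upper and lower bounds [4, 5]. Wen et al. [6] show that interpolants of minimal Hessian trace can memorize inputs in convex position. These works concern infinitesimal perturbations.

For deep networks and finite perturbations, the bounds of [1, 7, 8] involve a weight norm or the number of parameters in addition to flatness. As observed in [6], bounds of this kind do not reveal what flatness achieves by itself. Random noise can remove the dependence on weight norms for sigmoid networks of a given size [9]. Oscillations of ReLU networks have been bounded through their size [10] and through function-space norms [11]. To our knowledge, there is no earlier capacity bound for deep ReLU networks in terms of finite-radius flatness that is free of both widths and norms.

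Several of our ingredients come from earlier work. Evaluating sharpness on one example is the case $m=1$ of the $m$-sharpness of [7]. We take from Wei and Ma [8] the idea of perturbing each layer in proportion to the norm of its input, and of absorbing approximation errors into these perturbations. The exponent $3/2$ in our one-layer estimate parallels the classical limit on the Sobolev smoothness preserved by $f\mapsto|f|$ [12]. Localized one-hot units are standard in memorization constructions, including that of [6].

## 3 Surrogate Sharpness at Individual Designs

### 3.1 The Effect of Averaging

We first show that the average in Eq. (1) can hide arbitrary behavior.

**Proposition 1.** *Let $d\ge4$, let $\nu$ have a bounded density, and let $f:\mathcal X\to[0,1]$ be continuous. For every $\gamma\in(0,1)$ there is a network with*

$$
\mathbb E_\nu|g-f|\le\gamma\qquad\text{and}\qquad \mathcal R_\nu(\omega)\le\rho+\gamma .
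$$

*Almost surely, the same sharpness bound holds for the empirical distribution of $n$ independent samples from $\nu$ once $n$ is large.*

The proof is in Appendix E. It spreads the computation over many localized neurons, so that a single perturbation has a large effect on only a small fraction of designs.

### 3.2 Pointwise Sharpness

Taking $\nu$ in Eq. (1) to be a point mass gives

$$
R(x)\triangleq\max_{\|\delta\|\le\rho}\big|g(x;\omega+\delta)-g(x;\omega)\big|. \tag{2}
$$

This quantity needs no label, so it is defined at every candidate that a search proposes. Moreover, $\sup_xR(x)=\sup_\nu\mathcal R_\nu$. A uniform bound on $R$ is thus the constraint of [1], imposed for every distribution that the search might induce.

## 4 Theoretical Analysis

Our results are expressed through the *critical resolution*

$$
N_\rho\triangleq\rho^{-2(L+1)/3}.
$$

The first theorem makes no assumption on the network.

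**Theorem 2.** *For every $\gamma\in(0,1)$ there is an integer $N$, depending only on $d,L,\rho,\gamma$, with*

$$
N\le C_{d,L}\,\gamma^{-4L/3}\log^L(1/\rho)\,N_\rho ,
$$

*such that the following holds. Every network has a set $\mathcal C$ of at most $L-1$ real numbers for which all but $\gamma N^d$ cells $Q$ of the $N$-grid are of one of two types.*

- ***Resolved:** there is an affine function $\lambda_Q$ with $|g(x)-\lambda_Q(x)|\le R(x)$ for all $x\in Q$.*
- ***Saturated:** $\operatorname{dist}(g(x),\mathcal C)\le R(x)$ for all $x\in Q$ with $R(x)\le1$.*

The next theorem shows that both alternatives occur to the full extent allowed, apart from the logarithm.

**Theorem 3.** *Let $\theta\in(0,1/2)$ and $\epsilon\in(0,1]$. Assign a value $z_Q\in[0,1]$ to each cell of the $N$-grid.*

*(a) If $N\le c_{d,L,\theta,\epsilon}N_\rho$, some network with values in $[0,1]$ equals $z_Q$ on the $\theta$-core of each $Q$ and has $R\le\epsilon$ on all of $\mathcal X$.*

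*(b) Suppose the $z_Q$ take at most $L-1$ distinct values and $\rho\le2^{-L-1}/3$. Then, however large $N$ is, some network equals $z_Q$ and has $R\le3L\rho$ on the $\theta$-core of each $Q$.*

**Proof Sketch.** Theorem 2 is proved in three steps.

**1.** A layer whose activations have norm $B$ lets a perturbation shift the next layer by about $\rho B$. An overly large activation can therefore be propagated to the output, unless one of the layers $2,\dots,L$ switches off completely. This accounts for the $L-1$ exceptional values (Appendix A).

**2.** Consider a layer with affine pre-activations and activation norm about $B$ on a cube. Divide each side into $m$ parts. On most subcubes, a shift of size $O(Bm^{-3/2})$ makes the activations exactly affine. Convexity supplies the required bound on the slopes, so no weight norm is needed (Appendix B).

**3.** We linearize the layers in order. Layer $\ell$ requires a refinement by about $(B_\ell/(\rho B_{\ell-1}))^{2/3}$. The unknown norms $B_\ell$ cancel in the product, and $B_L=O(1/\rho)$ leaves $N_\rho$ (Appendix C).

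For Theorem 3(a), a large first layer identifies the cell, and each later layer reduces the scale by a factor of order $\rho$. For Theorem 3(b), the label is encoded by the depth at which the network switches off (Appendices D and E).

**Remark.** With two hidden layers there is only one exceptional value, so the flat predictions on a saturated cell are also close to an affine function. Saturation first carries information at $L=3$.

## 5 Consequences

The results of this section are proved in Appendices F and G.

### 5.1 Memorization

Let $\mathcal Z\subset[0,1]$ consist of $q\ge2$ values, and let $\epsilon>0$ be less than half the smallest gap between them. Draw $n$ independent pairs $(x_i,z_i)$ uniformly from $\mathcal X\times\mathcal Z$. A network *flatly fits* $(x,z)$ if

$$
|g(x)-z|+R(x)\le\epsilon .
$$

Let $\mathrm{Fit}$ be the largest fraction of the sample that a single network flatly fits. Nothing is required away from the sample.

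**Theorem 4.** *Fix $d,L,\mathcal Z,\epsilon$ and $\alpha>0$, and let $n=\lceil\rho^{-\alpha}\rceil$. As $\rho\to0$, in probability,*

$$
\mathrm{Fit}\ \longrightarrow\
\begin{cases}
1, & \alpha<2d(L+1)/3,\\[2pt]
\min\{1,\,(L-1)/q\}, & \alpha>2d(L+1)/3 .
\end{cases}
$$

For example, three hidden layers can flatly fit arbitrarily many random binary labels. With three label values, the best achievable fraction drops to $2/3$ once $n$ passes $\rho^{-8d/3}$.

### 5.2 Metric Entropy

Let $\mathcal F_{\rho,\epsilon}$ be the set of functions $\mathcal X\to[0,1]$ computed by networks with $R\le\epsilon$ everywhere. Let $\mathcal N_\Delta$ be its covering number in $L^1(\mathcal X)$ at radius $\Delta$.

**Corollary 5.** *Fix $\epsilon>0$ and $\Delta$ with $(L-1)\epsilon<\Delta<1/4$. There are $c,C>0$, depending on $d,L,\epsilon,\Delta$, such that for all small $\rho$,*

$$
c\,\rho^{-2d(L+1)/3}\ \le\ \log\mathcal N_\Delta\ \le\ C\,\rho^{-2d(L+1)/3}\log^{dL}(1/\rho).
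$$

### 5.3 Peaks along a Line

A search can enter a region of small volume, so a bound without exceptional cells is also of interest. Say that $g$ has $k$ *peaks of height $H$* on a segment if there are points $x_0,\dots,x_{2k}$, in order along it, with

$$
g(x_{2i-1})\ge H+\max\{g(x_{2i-2}),\,g(x_{2i})\}\qquad(1\le i\le k).
$$

**Theorem 6.** *Let $\epsilon\in(0,1]$ and $H>2(L-1)\epsilon$. If $R\le\epsilon$ on a segment, the number of peaks of height $H$ on it is at most*

$$
(L+1)^{L+1}\rho^{-2(L+1)}+1 .
$$

*Conversely, for all small $\rho$, some function in $\mathcal F_{\rho,\epsilon}$ has at least $c_{d,L,\epsilon}\,\rho^{-2(L+1)}$ peaks of height $1$ on a segment.*

**Remark.** For $2(L-1)\epsilon<1$, the worst-case number of unit peaks is thus of order $N_\rho^3$. The peaks of the construction accumulate geometrically, which also shows that Theorem 2 needs its exceptional cells.

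## 6 Conclusion

What surrogate sharpness says about a deep ReLU surrogate depends on where it is measured. Averaged over a distribution with bounded density in dimension at least four, it is compatible with any continuous target. Measured at individual designs, it imposes a resolution of about $\rho^{-2(L+1)/3}$ without any help from widths or norms. On most of the domain, the only way to exceed this resolution is to restrict the flat predictions to $L-1$ values.

## References

[1] M. C. Dao, P. L. Nguyen, T. N. Truong, T. N. Hoang. Incorporating surrogate gradient norm to improve offline optimization techniques. NeurIPS 2024. arXiv:2503.04242.

[2] R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: a view from function space. NeurIPS 2021.

[3] M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR 2023.

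[4] D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: generalization by large step sizes. NeurIPS 2024.

[5] T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. NeurIPS 2025.

[6] K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS 2023.

[7] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR 2021.

[8] C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR 2020.

[9] A. Fathollah Pour, H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. NeurIPS 2022.

[10] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.

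[11] J. Nakhleh, R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[12] G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. Journal of Functional Analysis 97, 1991.

[13] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

# Proofs of Theoretical Results

## A Reachable Activations and Saturation

Define

$$
\tau\triangleq\frac{\rho}{\sqrt{L+1}},\qquad \langle v\rangle\triangleq\sqrt{1+\|v\|^2},\qquad M_\ell\triangleq\tau^{-(L+1-\ell)} .
$$

The map $\langle\cdot\rangle$ is convex, $1$-Lipschitz and coordinatewise nondecreasing on the nonnegative orthant. Hence $\langle\sigma(p(x))\rangle$ is convex in $x$ whenever $p$ is affine.

Fix a design $x$, and call $x$ itself *reachable* at layer $0$. If $v$ is reachable at layer $\ell-1$ and $\|u\|\le\tau\langle v\rangle$, call $\sigma(W_\ell v+b_\ell+u)$ reachable at layer $\ell$. Reachable outputs are defined in the same way from layer $L$, without $\sigma$.

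For $2\le k\le L$, let $c_k$ be the output obtained by setting layer $k$ to zero and running the later layers unperturbed. It does not depend on $x$. Put $\mathcal C=\{c_2,\dots,c_L\}$.

**Lemma 7.**

*(i) Every output reachable from $x$ is within $R(x)$ of $g(x)$.*

*(ii) If $R(x)\le1$ and some $v$ reachable at a layer $\ell\in\{1,\dots,L\}$ has $\langle v\rangle>M_\ell$, then $\operatorname{dist}(g(x),\mathcal C)\le R(x)$.*

*(iii) If $\operatorname{dist}(g,\mathcal C)\le\epsilon$ on a connected set, then $g$ is within $(L-1)\epsilon$ of a constant on that set.*

**Proof.** (i) A shift $u$ at input $v$ is produced by adding $u\,(v^\top,1)/\langle v\rangle^2$ to $(W_\ell,b_\ell)$. This matrix has Frobenius norm $\|u\|/\langle v\rangle\le\tau$. Over all $L+1$ layers, the perturbation has norm at most $\rho$.

(ii) We use downward induction on $\ell$. The case $\ell=L$ cannot occur: two reachable outputs would differ by $2\tau\langle v\rangle>2$, contradicting (i).

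Let $\ell<L$. If $W_{\ell+1}v+b_{\ell+1}$ has no positive coordinate, then $c_{\ell+1}$ is a reachable output and (i) applies. Otherwise, add $\tau\langle v\rangle$ to a positive coordinate. This gives a reachable vector at layer $\ell+1$ of norm greater than $\tau M_\ell=M_{\ell+1}$, and the induction hypothesis applies.

(iii) The image of the set is an interval covered by $L-1$ intervals of length $2\epsilon$. ∎

## B Linearizing One Layer

For a closed axis-parallel cube $P$, let $3P$ be the concentric cube with three times its side. Put $\kappa=d\,2^{d+2}$.

**Lemma 8.** *Divide a cube into $k^d$ equal subcubes, and let $K$ be closed and convex. At most $\kappa k^{d-1}$ subcubes $P'$ have the property that $3P'$ meets both $K$ and its complement.*

**Proof.** Such a set $3P'$ contains a boundary point $y_0$ of $K$. Choose $\xi\ne0$ with $\xi^\top(y-y_0)\le0$ for all $y\in K$. Label $P'$ by a vector $e\in\{\pm1\}^d$ with $e_i\xi_i\ge0$ for all $i$.

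Translate $P'$ by at least four grid steps in the diagonal direction $e$. Every point $y$ of the translated triple has $e_i(y-y_0)_i>0$ for all $i$, so that triple misses $K$. Hence each diagonal of direction $e$ contains at most four subcubes labeled $e$. There are $2^d$ labels and at most $dk^{d-1}$ diagonals in each direction. ∎

**Lemma 9.** *Let $P$ be a dyadic cube and $p$ a vector-valued affine map on $\mathbb R^d$. Let $M\ge2$, $0<\eta\le M$ and $\beta\in(0,1)$. Let $\Lambda\ge C_d\,\beta^{-4/3}\log M$, where $C_d$ is sufficiently large. Then $P$ can be divided into finitely many dyadic cubes so that, after cubes of total volume at most $\beta\operatorname{vol}(P)$ are discarded, each remaining cube $Q$ satisfies one of the following.*

*(a) $\langle\sigma(p(x))\rangle>M$ on $Q$, and $\operatorname{side}(P)/\operatorname{side}(Q)\le\Lambda$.*

*(b) There are $B\in[\eta/2,M]$ and shifts $u(x)$ with $\|u(x)\|\le\eta$ such that $a(x)=\sigma(p(x)+u(x))$ is affine on $Q$. Either $a\equiv0$ or $\langle a\rangle\ge B$ throughout $Q$. Moreover,*

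$$
\operatorname{side}(P)/\operatorname{side}(Q)\le\Lambda\,(B/\eta)^{2/3}.
$$

**Proof.**

**Part I. Fixing the activation norm.** Let $\Phi=\langle\sigma(p)\rangle$, a convex function on $\mathbb R^d$ with $\Phi\ge1$. Put $J=\lceil\log_2M\rceil$, and let $k$ be the least power of two with $k\ge2\kappa J/\beta$. Divide $P$ into $k^d$ subcubes $P'$.

Discard $P'$ if, for some $1\le i\le J$, the set $3P'$ meets both $\{\Phi\le2^i\}$ and its complement. By Lemma 8, the discarded fraction is at most $\beta/2$.

For each remaining $P'$ there are two cases. If $\Phi>2^J$ on $3P'$, then (a) holds. Otherwise there is $A\in\{1,2,\dots,2^{J-1}\}$ with

$$
A\le\Phi\le2A\quad\text{on }3P'. \tag{3}
$$

In this case put $B=\max\{A,\eta\}/2\in[\eta/2,M]$ and continue.

**Part II. Bounding the neurons that switch.** Let $s=\operatorname{side}(P')$ and $w_j=\nabla p_j$. Say that neuron $j$ *switches* on a cube if $p_j$ takes both a positive and a nonpositive value there.

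If $j$ switches on $P'$, then $p_j$ vanishes somewhere in $P'$. At a vertex of $3P'$ that maximizes $p_j$, we therefore have $p_j\ge s\|w_j\|_1$. Summing the upper bound on $\Phi^2$ from Eq. (3) over the $2^d$ vertices gives

$$
\sum_{j\text{ switches on }P'}s^2\|w_j\|_1^2\ \le\ 2^{d+2}A^2\ \le\ 2^{d+4}B^2. \tag{4}
$$

Divide $P'$ into $m^d$ subcubes $Q$, and set

$$
E(Q)=\sum_{j\text{ switches on }Q}(s/m)^2\|w_j\|_1^2 .
$$

By Lemma 8 applied to $\{p_j\le0\}$, each neuron switches on at most a fraction $\kappa/m$ of these subcubes. By Eq. (4), the average of $E(Q)$ is then at most $\kappa2^{d+4}B^2/m^3$.

Let $m$ be the least power of two with

$$
m^3\ge\frac{\kappa2^{d+7}B^2}{\beta\eta^2}.
$$

By Markov's inequality, $E(Q)>\eta^2/4$ on at most a fraction $\beta/2$ of the subcubes, and we discard those. The right-hand side above exceeds $1$ because $B\ge\eta/2$, so $m$ is at most twice its cube root. Hence $km\le\Lambda(B/\eta)^{2/3}$.

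**Part III. Choosing the shift.** On a remaining cube $Q$, set $u_j(x)=-p_j(x)$ for the neurons that switch on $Q$, and $u_j=0$ for the others. Each switching $p_j$ vanishes somewhere in $Q$, so $\|u(x)\|^2\le E(Q)\le\eta^2/4$.

Every coordinate of $\sigma(p+u)$ is now either zero throughout $Q$ or equal to $p_j>0$ throughout $Q$. Thus $\sigma(p+u)$ is affine on $Q$, and $\langle\sigma(p+u)\rangle\ge A-\eta/2$.

If all coordinates are zero, we are done. Otherwise, add $\eta/2$ to the shift of one positive coordinate. The total shift has norm at most $\eta$, the resulting map $a$ is still affine, and

$$
\langle a\rangle\ge\max\{\eta/2,\ A-\eta/2\}\ge B. \qquad ∎
$$

## C Proof of Theorem 2

Put $\beta=\gamma/L$ and $\Lambda=C_d\,\beta^{-4/3}\log M_1\ge1$. Note that $2\le M_\ell\le M_1$ for $1\le\ell\le L$.

Call a dyadic cube $P$ *live at layer $\ell$* if there are an affine map $a$ and a number $B_\ell\in(0,M_\ell]$ with the following properties. For every $x\in P$, the vector $a(x)$ is reachable from $x$ at layer $\ell$ and satisfies $\langle a(x)\rangle\ge B_\ell$. In addition,

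$$
1/\operatorname{side}(P)\le\Lambda^\ell\,(B_\ell/\tau^\ell)^{2/3}. \tag{5}
$$

The cube $\mathcal X$ is live at layer $0$, with $a(x)=x$ and $B_0=1$.

Suppose $P$ is live at layer $\ell-1$, where $\ell\le L$. Extend $a$ affinely to $\mathbb R^d$, and apply Lemma 9 with

$$
p=W_\ell a+b_\ell,\qquad M=M_\ell,\qquad \eta=\tau B_{\ell-1}\le M_\ell .
$$

All shifts of norm at most $\eta$ are admissible on $P$, because $\eta\le\tau\langle a(x)\rangle$.

A cube of type (a) is saturated, by Lemma 7(ii). A cube $Q$ of type (b) satisfies Eq. (5) with $B_\ell=B$, since

$$
\Lambda^{\ell-1}\Big(\frac{B_{\ell-1}}{\tau^{\ell-1}}\Big)^{2/3}\cdot\Lambda\Big(\frac{B}{\tau B_{\ell-1}}\Big)^{2/3}=\Lambda^\ell\Big(\frac{B}{\tau^\ell}\Big)^{2/3}.
$$

If its new affine map is zero, a single constant output is reachable from all of $Q$, so $Q$ is resolved by Lemma 7(i). Otherwise $Q$ is live at layer $\ell$.

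Finally, a cube that is live at layer $L$ is resolved, with $\lambda=W_{L+1}a+b_{L+1}$.

The $L$ rounds discard volume at most $L\beta=\gamma$. Since $B_\ell/\tau^\ell\le\tau^{-(L+1)}$ for all $\ell$, each resolved or saturated cube has inverse side at most $\Lambda^L\tau^{-2(L+1)/3}$. Let $N$ be the least power of two that is at least this number.

Each resolved or saturated cube is then a union of cells of the $N$-grid, and these cells inherit its type. Substituting $\tau=\rho/\sqrt{L+1}$ and $\log M_1=L\log(1/\tau)$ gives the stated bound on $N$. ∎

## D Upper-Bounding the Sharpness of a Cascade

All our constructions start from one architecture. A *selector of cost $K$* consists of a ReLU layer $h(x)=\sigma(Wx+b)$ and finitely many affine functionals $\pi_j$, subject to three conditions:

- $\|h(x)\|\le K$ on $\mathcal X$;
- the linear part of each $\pi_j$ has norm at most $1$;
- for each $x\in\mathcal X$, all values $\pi_j(h(x))$ are nonnegative, and at most one is below $1$.

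Fix an index $j(x)$ such that $\pi_j(h(x))\ge1$ for all $j\ne j(x)$. Given values $z_j\in[0,1]$ and positive scales $s_1,\dots,s_L$, the *cascade* is the network

$$
v_1=s_1h(x),\qquad v_{2,j}=s_2\,\sigma\big(1-2\pi_j(v_1/s_1)\big),
$$

$$
v_{\ell,j}=s_\ell\,\sigma\big(2v_{\ell-1,j}/s_{\ell-1}-1\big)\quad(3\le\ell\le L),\qquad g=\sum_jz_j\,v_{L,j}/s_L .
$$

For $\ell\ge2$, call a pre-activation divided by $s_\ell$ *normalized*. All normalized pre-activations are at most $1$. They are at most $-1$ when $\pi_j(h(x))\ge1$, and equal to $1$ when $\pi_j(h(x))=0$. Consequently $g\in[0,1]$, $g=z_j$ where $\pi_j\circ h=0$, and $g=0$ where all $\pi_j\circ h\ge1$.

**Lemma 10.** *Let $0<t\le2^{-L-1}$. Suppose that $s_2,\dots,s_L\ge1$ and*

$$
s_1=2\sqrt{d+1}\,\rho/t,\qquad ts_2\ge\rho\big(1+s_1(K+1)\big),\qquad ts_\ell\ge3\rho s_{\ell-1}\quad(\ell\ge3). \tag{6}
$$

*For $\|\delta\|\le\rho$ and $x\in\mathcal X$, each normalized pre-activation of layer $\ell\ge2$ changes by at most $(2^\ell-1)t\le1/2$. If $\delta_j$ denotes the perturbation of the $j$-th output weight, then*

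$$
|g(x;\omega+\delta)-g(x;\omega)|\le(2^L-1)t+\rho+2s_L|\delta_{j(x)}|. \tag{7}
$$

**Proof.** Write $\tilde v_\ell$ for the perturbed activations, and $e_\ell$ for the largest change of a normalized pre-activation in layer $\ell$.

We have $\|\tilde v_1-v_1\|\le\rho\sqrt{d+1}=ts_1/2$. This changes each $2\pi_j(v_1/s_1)$ by at most $t$, and it gives $\langle\tilde v_1\rangle\le1+s_1(K+1)$. Perturbing the parameters of layer $2$ contributes at most $\rho\langle\tilde v_1\rangle/s_2\le t$. Hence $e_2\le2t$.

Suppose $e_{\ell-1}\le1/2$. Then only neuron $j(x)$ of layer $\ell-1$ can be active, and its activation is at most $3s_{\ell-1}/2$. So $\langle\tilde v_{\ell-1}\rangle\le3s_{\ell-1}$ and

$$
e_\ell\le2e_{\ell-1}+3\rho s_{\ell-1}/s_\ell\le2e_{\ell-1}+t .
$$

Induction proves the first claim. The three terms in Eq. (7) come from $e_L$, the output bias and the output weights. ∎

**Lemma 11.** *For $\epsilon\in(0,1]$ there is $c=c_{d,L,\epsilon}>0$ such that, if $1\le K\le c\rho^{-(L+1)}$, the scales can be chosen to give $R\le\epsilon$ on $\mathcal X$.*

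**Proof.** Take $t=2^{-L-1}\epsilon$, take $s_1$ as in Eq. (6), and put $s_\ell=(t/(3\rho))^{L+1-\ell}$ for $\ell\ge2$. For small $c$, the hypothesis forces $\rho\le t/3$, so $s_\ell\ge1$ for $\ell\ge 2$.

The last condition in Eq. (6) holds with equality. The middle condition reads

$$
1+s_1(K+1)\le3\big(t/(3\rho)\big)^L .
$$

It holds for small $c$, because $s_1(K+1)\le4\sqrt{d+1}\,c\,\rho^{-L}/t$. Finally, $\rho+2s_L\rho\le t$, so Eq. (7) gives $R\le2^Lt\le\epsilon$. ∎

## E Proofs of Theorem 3 and Proposition 1

**The grid selector.** Put $\mu=\sqrt{2d}\,N/\theta$. For $1\le i\le d$ and $1\le k\le N$, take the two neurons

$$
\mu\,\sigma\Big(x_i-\frac{k-\theta}{N}\Big),\qquad \mu\,\sigma\Big(\frac{k-1+\theta}{N}-x_i\Big).
$$

For the cell $Q$ with index $(k_1,\dots,k_d)$, let $\pi_Q$ be the sum of the $2d$ neurons with indices $(i,k_i)$, divided by $\sqrt{2d}$. It vanishes on the core of $Q$ and is at least $1$ outside the interior of $Q$.

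Each neuron is at most $\mu$ on $\mathcal X$, so this is a selector of cost

$$
K=\mu\sqrt{2dN}=2dN^{3/2}/\theta . \tag{8}
$$

We take $j(x)$ to be the cell containing $x$, with a fixed rule on cell boundaries.

**Proof of Theorem 3(a).** Combine Eq. (8) with Lemma 11. ∎

**Proof of Theorem 3(b).** List the values as $\zeta_2\ge\dots\ge\zeta_L$, with repetitions if needed. For each cell choose $k(Q)$ with $z_Q=\zeta_{k(Q)}$.

Start from the grid cascade with $t=2^{-L-1}$, with $s_1$ as in Eq. (6), and with $s_2=\dots=s_L=S\ge8$. Since $3\rho\le t$, Eq. (6) holds for large $S$. Make three changes.

1. For $\ell\ge k(Q)$, give neuron $(\ell,Q)$ zero incoming weights and bias $-S$.
2. With $m_2=0$, add to each layer $\ell\ge3$ the neuron
$$
m_\ell=\sigma\Big(m_{\ell-1}+\zeta_{\ell-1}-\zeta_\ell-\sum_Qv_{\ell-1,Q}\Big).
$$
3. Replace the output by $\zeta_L+m_L$.

Let $x$ lie in the core of $Q$, put $k=k(Q)$, and let $r=\|\delta\|\le\rho$. We show by induction on $\ell\ge2$ that the first conclusion of Lemma 10 still holds for the cell neurons, and that

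$$
\tilde m_\ell=0\quad(\ell\le k),\qquad |\tilde m_\ell-(\zeta_k-\zeta_\ell)|\le3(\ell-k)r\quad(\ell\ge k). \tag{9}
$$

The case $\ell=2$ is as in Lemma 10. Assume both claims at layer $\ell-1$. Since $3L\rho\le1$, we have $\tilde m_{\ell-1}\le2$. The whole layer therefore satisfies $\langle\tilde v_{\ell-1}\rangle\le3+3S/2\le3S$, and the recursion for $e_\ell$ is unchanged.

If $\ell\le k$, neuron $(\ell-1,Q)$ has activation at least $S/2$. The pre-activation of $\tilde m_\ell$ is then at most $1-S/2+3\rho S<0$.

If $\ell>k$, all cell neurons of layer $\ell-1$ vanish. Thus $\langle\tilde v_{\ell-1}\rangle\le3$, and the error in Eq. (9) grows by at most $3r$. This completes the induction.

All cell neurons of layer $L$ vanish, so the output layer adds an error of at most $3r$. Hence $|g(x;\omega+\delta)-\zeta_k|\le3Lr$. Taking $r=0$ gives $g(x)=z_Q$, and then $R(x)\le3L\rho$. ∎

**Proof of Proposition 1.** Let $D$ bound the density of $\nu$. Use the grid cascade, with $z_Q$ equal to the value of $f$ at the center of $Q$. Fix $\theta$ with $2d\theta D\le\gamma/2$. By uniform continuity, $\mathbb E_\nu|g-f|\le\gamma$ for all large $N$.

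Take $t=2^{-L-1}\gamma$ and the smallest scales allowed by Lemma 10. By Eq. (8), $s_L=O(N^{3/2})$ as $N\to\infty$. Averaging Eq. (7) and applying Cauchy–Schwarz gives

$$
\mathcal R_\nu\le\rho+\gamma/2+2s_L\rho\Big(\sum_Q\nu(Q)^2\Big)^{1/2}.
$$

Since $\sum_Q\nu(Q)^2\le DN^{-d}$, the last term is $O(N^{(3-d)/2})$. For $d\ge4$, fix $N$ so that it is less than $\gamma/2$.

The displayed inequality holds for every distribution. The empirical statement therefore follows from the strong law of large numbers for the finitely many cell frequencies. ∎

## F Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.**

**Part I. Below the threshold.** Fix $\theta$, and take $N=\lfloor c_{d,L,\theta,\epsilon}N_\rho\rfloor$. By Theorem 3(a), one network flatly fits every sample that lies in a core and is alone in its cell. Hence

$$
\mathbb E[1-\mathrm{Fit}]\le2d\theta+n/N^d .
$$

If $\alpha<2d(L+1)/3$, the last term tends to zero. Since $\theta$ is arbitrary, $\mathrm{Fit}\to1$.

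**Part II. A lower bound for every $n$.** Almost surely, the designs are distinct and have irrational coordinates. They then lie in the cores of distinct cells for some large $N$ and small $\theta$.

Apply Theorem 3(b) to the $\min\{q,L-1\}$ most frequent labels. Its condition on $\rho$ does not involve $N$ or $\theta$. For all small $\rho$, this gives $\mathrm{Fit}\ge\min\{1,(L-1)/q\}$.

**Part III. Above the threshold.** Fix $\gamma$, take $N$ from Theorem 2, and assign each boundary point to one cell. Let $\mathcal A$ be the family of subsets of $\mathcal X\times\mathcal Z$ whose part over each cell $Q$ has one of three forms:

- $Q\times\mathcal Z$, which is allowed for at most $\gamma N^d$ cells;
- $Q\times\mathcal Z'$ with $|\mathcal Z'|\le L-1$;
- $\{(x,z)\in Q\times\mathcal Z:\ |z-\lambda(x)|\le\epsilon\}$ with $\lambda$ affine.

Each real number is within $\epsilon$ of at most one label. By Theorem 2 and the triangle inequality, the pairs that any given network flatly fits are therefore contained in a member of $\mathcal A$. For the same reason, and because $L\ge2$, each member has probability at most $\gamma+(L-1)/q$.

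We use the Vapnik–Chervonenkis inequality in the following form [13, Chapters 3–4]. If a family cuts out at most $\Pi$ subsets of any $n$ points, the expected supremum of the difference between empirical and true probabilities is $O(\sqrt{\log(2\Pi)/n})$. Half-spaces of $\mathbb R^{d+1}$ cut out at most $(n+1)^{d+2}$ subsets.

The third form above is an intersection of two half-spaces. So for $\mathcal A$ we have $\Pi\le(2^q+(n+1)^{2d+4})^{N^d}$, and

$$
\mathbb E[\mathrm{Fit}]\le\frac{L-1}{q}+\gamma+O\Big(\sqrt{N^d\log n/n}\Big).
$$

If $\alpha>2d(L+1)/3$, the last term tends to zero. Since $\gamma$ is arbitrary, this bound and Part II give the stated convergence. ∎

**Proof of Corollary 5.** Apply Theorem 2 with $\gamma=(\Delta-(L-1)\epsilon)/2$, and let $g\in\mathcal F_{\rho,\epsilon}$. On each resolved cell, $g$ is within $\epsilon$ of an affine function. On each saturated cell, it is within $(L-1)\epsilon$ of a constant, by Lemma 7(iii). Clipping these approximations to $[0,1]$ does not increase the error. Using zero on the exceptional cells adds at most $\gamma$ to the $L^1$ error.

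Clipped affine functions on the unit cube are bounded and monotone in each coordinate. They thus have uniformly bounded variation and form a totally bounded subset of $L^1$. Rescaling one finite $\gamma$-net to every cell gives $\log\mathcal N_\Delta\le C_{d,\gamma}N^d$, which is the upper bound.

For the lower bound, choose $a<1/2$ and $\theta$ with $a(1-2d\theta)>2\Delta$. Take $N=\lfloor c_{d,L,\theta,\epsilon}N_\rho\rfloor$. The Gilbert–Varshamov bound gives $2^{c_aN^d}$ binary assignments to the cells, with $c_a>0$, any two of which differ on at least $aN^d$ cells. Theorem 3(a) realizes them in $\mathcal F_{\rho,\epsilon}$, at pairwise $L^1$ distance greater than $2\Delta$. ∎

## G Proof of Theorem 6

**Part I. Upper bound.** Parametrize the segment affinely by $s$, and let $h(s)$ be the first-layer activation vector. Each coordinate $h_j$ is nonnegative and monotone.

By convexity, $I=\{s:\langle h(s)\rangle\le M_1\}$ is a closed interval, possibly empty. Its complement consists of at most two intervals. On each of them, $g$ oscillates by at most $2(L-1)\epsilon$, by Lemma 7(ii) and (iii).

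On $I$, define $V(s)=\sum_j\pm h_j(s)^2$, with the plus sign for nondecreasing coordinates and the minus sign for the others. Then $V$ is continuous and nondecreasing, and $|V|\le M_1^2$. Cut $I$ into at most $\lceil2M_1^2/\tau^2\rceil$ intervals, on each of which $V$ grows by at most $\tau^2$.

On one such interval $[s',s'']$, let $v$ be the coordinatewise minimum of $h(s')$ and $h(s'')$. For $s\in[s',s'']$ we have $0\le v\le h(s)$ and

$$
\|h(s)-v\|^2\le\sum_j\big(h_j(s'')-h_j(s')\big)^2\le\sum_j\big|h_j(s'')^2-h_j(s')^2\big|\le\tau^2 .
$$

The shift $v-h(s)$ thus makes $v$ reachable at layer $1$ from every point of the interval. By Lemma 7(i), $g$ oscillates by at most $2\epsilon$ there.

The segment is now covered by at most $2\tau^{-2(L+1)}+3$ intervals, each with oscillation less than $H$. No such interval contains two of the points $x_0,\dots,x_{2k}$, since it would then contain two consecutive ones. Hence $k\le\tau^{-2(L+1)}+1$.

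**Part II. Lower bound.** Let $y\in[0,1]$ be one minus the first coordinate of the design. For $0\le j<k$, put $y_j=4^jy$ and define

$$
h_j=4\sqrt2\,\sigma(1-y_j),\qquad h_j'=4\sqrt2\,\sigma(1-2y_j),\qquad \pi_j=2-\frac{h_j-h_j'}{\sqrt2}.
$$

Then $\pi_j=\min\{2,|4y_j-2|\}$, which is below $1$ exactly when $y_j\in(1/4,3/4)$. This happens for at most one $j$, so we have a selector of cost $8\sqrt k$.

Take all $z_j=1$. The cascade equals $1$ at $y=4^{-j}/2$ for $0\le j<k$, and it equals $0$ at $y=4^{-j}$ for $0\le j\le k$. It thus has $k$ peaks of height $1$. By Lemma 11, it can be given $R\le\epsilon$ whenever $8\sqrt k\le c\rho^{-(L+1)}$. ∎

## H Limitation

The exponents in our results are exact, but Theorem 2 and Corollary 5 leave logarithmic gaps, and the constants depend on the dimension and depth. The results concern fully connected ReLU networks with biases under Euclidean perturbations. They describe which functions a sharpness constraint permits. They do not identify the function that a particular training algorithm selects, and they do not bound the regret of the subsequent search.
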